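# Deadline Scheduling with Commitment for Arbitrary Values on Many Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with deadlines arrive online at $m$ processors, and each must be accepted or declined on arrival. An accepted job that misses its deadline earns nothing and costs $\rho$ times the value of its unfinished part. Chen, Tong and He treated one processor, $\rho=1$, and values equal to lengths. We allow arbitrary values, assuming that each job's window is at least $1+\varepsilon$ times its length, where $0<\varepsilon\le1/2$. Put $\Gamma=\rho+1/\varepsilon$. The optimal randomized competitive ratio is $\Theta(1/\ln\Gamma)$ for all $m$ and $\rho$. The optimal deterministic ratio is $\Theta\big(1/(m(\Gamma^{1/m}-1))\big)$, provided that $\varepsilon\le1/(2m)$ or $\rho\le2^{m/\varepsilon}$. Thus commitment on arrival, which admits no positive ratio when promises cannot be broken, costs only a constant factor for every penalty up to $1/\varepsilon$. When $\rho\varepsilon\to\infty$ and $m\varepsilon\to0$, we also determine the leading constant of the deterministic ratio.

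## I. Introduction

A customer who leaves a vehicle at a charging facility wants to know at once whether it will be charged. Chen, Tong and He [1] modeled this by a contract. The scheduler answers on arrival, and it compensates an accepted customer for any work left undone at the deadline. For one processor and one common price per unit of work, they obtained the optimal competitive ratio $3-2\sqrt2$. They left multiple processors open.

A facility usually has many chargers, and its customers value service differently. With arbitrary values, an unbreakable promise on arrival rules out every positive competitive ratio, however generous the deadlines are [2]. Much of the later literature therefore postpones the answer to the customer.

We show that the contract of [1] makes this postponement unnecessary. We also determine how the achievable profit depends on the penalty, the slack in the deadlines, and the number of processors.

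### A. Related Work

All ratios are written as fractions of the offline value.

Without commitment, the optimal deterministic ratio on one processor is $(1+\sqrt k)^{-2}$ when values per unit of work vary by a factor $k$ [3], [4]. Randomization does not remove the dependence on $k$ [5], so arbitrary values require an assumption such as slack. Lucier et al. [2] showed that slack suffices. Eberle [6] obtained the ratio $\Omega(\varepsilon)$, which is the optimal deterministic order on one processor [7]. These algorithms make no promises.

Unbreakable commitment on arrival admits no positive ratio even for unit values and randomized algorithms [7]. Positive results delay the commitment and assume large slack [8] or unit values [7], [9], or else assume slack and values equal to lengths [10]. For values equal to lengths and a penalty of $\rho$ times the whole value, the multiprocessor guarantees of [11] and [12] quoted in [1] are of order $1/(1+\rho)$.

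Cancellation at a cost, without the passage of time, is the buyback problem. Its single-item ratios were found in [13], [14] for deterministic algorithms and in [15] for randomized ones. Ekbatani, Feng and Niazadeh [16] solved the fractional and deterministic matching versions, and also treated bundles and varying demand sizes. Scheduling has a further difficulty, since a short interruption can destroy the whole value of a long job.

We borrow several techniques:

- Prices weighted exponentially by rank come from [17] and are used for buyback in [16].
- Lemma 4 is a variant of the laxity reduction of [18].
- Our randomized algorithm combines exponential prices [19] with the scheme of filtering, coloring and random selection of [20].
- Lemmas 8 and 9 adapt the adversaries of [1], [13], [15]. Nested jobs of increasing density, used in Lemma 11, appear in [5], [21].

### B. Summary of Results

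Theorem 1 gives the two ratios stated in the abstract. We know of no earlier guarantee under commitment on arrival with a positive penalty that holds for arbitrary values and lengths. On one processor the deterministic ratio is $\Theta(1/(\rho+1/\varepsilon))$. The costs of the penalty and of small slack therefore add, and the guarantee of [6] survives commitment for all $\rho\le1/\varepsilon$.

Theorem 2 gives sharper results for large penalties. It also removes the slack assumption when values equal lengths, and when delivered work is always paid for. In the latter case it gives the exact deterministic ratio for every $m$ and $\rho\ge1$, against an offline scheduler that keeps all its promises.

## II. Problem Formulation

Job $j$ has release time $r_j$, length $p_j>0$, deadline $d_j$ and value $v_j>0$. Its *window* is $I_j=[r_j,d_j)$, its *laxity* is $\ell_j=|I_j|-p_j$, and its *density* is $\delta_j=v_j/p_j$. An instance is a finite sequence of jobs. It has *slack* $\varepsilon\ge0$ if $\ell_j\ge\varepsilon p_j$ for every $j$.

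There are $m$ identical processors with free preemption, migration and time sharing. That is, each job is processed at a speed in $[0,1]$, and the speeds sum to at most $m$. Among our algorithms, only that of Theorem 2(2) uses time sharing.

The scheduler knows $m$, $\varepsilon$ and $\rho\ge0$. It learns of job $j$ at time $r_j$ and must accept or decline it immediately. Jobs with equal release times are presented one at a time. A declined job earns zero. An accepted job earns $v_j$ if it is completed in its window. Otherwise it earns $-\rho\delta_js_j$, where the *shortage* $s_j$ is its unfinished work. The case $\rho=0$ is scheduling without commitment.

Let ALG be the online profit. Let OPT be the largest value of a set of jobs that can all be completed.

**Definition 1.** An algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathrm{OPT}$ on every instance with slack $\varepsilon$. The instance does not depend on the algorithm's random choices. The suprema of $\alpha$ over deterministic and randomized algorithms are $\alpha_{\rm det}$ and $\alpha_{\rm rand}$.

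We also consider the *metered* contract, under which an accepted job earns $\delta_j(p_j-s_j)-\rho\delta_js_j$. The benchmark OPT stays the same.

## III. Order-Optimal Deadline Scheduling with Commitment

For an integer $n\ge1$ and a real $G>1$, define

$$\Phi_n(G)=n(G^{1/n}-1),\qquad C_n(G)=\min_{q>G^{1/n}}\frac{n(q-1)}{1-Gq^{-n}}.$$

**Theorem 1.** Let $m\ge1$, $0<\varepsilon\le1/2$, $\rho\ge0$ and $\Gamma=\rho+1/\varepsilon$. The following hold with absolute constants.

1. A deterministic algorithm is $1/(90\,\Phi_m(\Gamma))$-competitive. A randomized algorithm that never migrates a job is $\Omega(1/\ln\Gamma)$-competitive.
2. We have $\alpha_{\rm rand}=O(1/\ln\Gamma)$. If $\varepsilon\le1/(2m)$ or $\rho\le2^{m/\varepsilon}$, then $\alpha_{\rm det}=O(1/\Phi_m(\Gamma))$.

**Theorem 2.**

1. Along any sequence of parameters with $\rho\varepsilon\to\infty$ and $m\varepsilon\to0$, we have $\alpha_{\rm det}=(1+o(1))/C_m(1+\rho)$.
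2. Fix $m$ and any $\varepsilon>0$ for which $m(1+\varepsilon)$ is not an integer. As $\rho\to\infty$, we have $\alpha_{\rm det}=\Theta(\rho^{-1/\lfloor m(1+\varepsilon)\rfloor})$, with constants depending on $m$ and $\varepsilon$.
3. If $\varepsilon=0$ and all jobs have $v_j=p_j$, then $\alpha_{\rm det}=\Theta(1/\Phi_m(\rho+2))$ and $\alpha_{\rm rand}=\Theta(1/\ln(\rho+2))$ for all $m$ and $\rho$.
4. Under the metered contract with $\varepsilon=0$ and $\rho\ge1$, we have $\alpha_{\rm det}=1/C_m(1+\rho)$ for every $m$.

For $\rho=1$, the ratio in part 4 is $3-2\sqrt2$ on one processor and $1/4$ on two. It increases to about $0.373$ as $m\to\infty$.

This section proves achievability, and Section IV proves the converses. We begin with some properties of $C_n$.

**Lemma 1.** Let $G\ge2$, let $c=C_n(G)$, and let $q$ attain the minimum. Then

$$c=q+n(q-1),\qquad q^{n+1}=Gc,\qquad n(q-1)\ge1.$$

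Moreover, $\Phi_n(G)\le c\le6\Phi_n(G)$, and $c\le C_n(aG)\le(2a-1)c$ for $a\ge1$.

*Proof.* Setting the derivative to zero gives $q^{n+1}=Gc$. Substituting in $c(1-Gq^{-n})=n(q-1)$ gives the first identity. If $s=n(q-1)<1$, then $q<2$, and so $q^n=G(1+s/q)\ge2+s>e^s\ge q^n$, a contradiction.

The bound $c\ge\Phi_n(G)$ is immediate. The trial value $(2G)^{1/n}$ gives $c\le2\Phi_n(2G)\le6\Phi_n(G)$. Clearly $C_n$ is increasing. Finally, the trial value $a^{1/n}q$ gives

$$\frac{C_n(aG)}c\le1+(a^{1/n}-1)\frac q{q-1}\le1+\frac{a-1}n(n+1)\le2a-1.\qquad\blacksquare$$

### A. Priced Booking Algorithm

The algorithm books slightly more work than a job needs, so that short interruptions do no harm. It permits overbooking and controls it through a price on each instant.

The parameters are an integer $n\ge m$ and a margin $\eta>0$. Put $g=\rho+1/\eta$. Under the metered contract, use $\eta=0$ and $g=1+\rho$ instead. Assume that $G=(1+\eta)g\ge2$, and take $q$ and $c$ from Lemma 1.

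The processors are divided into $n$ lanes of speed $b=m/n$. An accepted job *books* a subset of its window of measure $h_j=(1+\eta)p_j/b$. We require some $\beta\in(0,1]$ such that

$$|I_j|-h_j\ge\beta\ell_j\quad\text{for all }j.\tag{1}$$

Let $x_1(\tau)\ge x_2(\tau)\ge\cdots$ be the densities of the jobs that have booked time $\tau$, padded with zeros. The *price* of $\tau$ is

$$\lambda(\tau)=\frac1n\sum_{i=1}^nq^ix_i(\tau).$$

**Priced Booking procedure**

1. When job $j$ arrives, find a set $S_j\subseteq I_j$ of measure $h_j$ with the least average price $\pi_j$.
2. If $\pi_j<\delta_j$, accept $j$ and book $S_j$. Otherwise decline $j$.
3. At each time, give the lanes to the $n$ densest jobs that have booked it, breaking ties by arrival order. The other jobs that have booked it are *displaced*.

Bookings are never removed, and a finished job leaves its lane idle. The price is a step function that only rises as jobs are accepted. The set $S_j$ is found by sorting its pieces.

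### B. Analyzing the Structure of the Algorithm

Let $e_j$ be the booked work that job $j$ loses by displacement. Summing over accepted jobs, put

$$A=\sum v_j,\qquad E=\sum\delta_je_j,\qquad U=\sum p_j(\delta_j-\pi_j).$$

**Lemma 2.** $\mathrm{ALG}\ge A-gE$.

*Proof.* We always have $s_j\le e_j$, and job $j$ fails only if $e_j>\eta p_j$. A failed job therefore falls short of $v_j$ by $v_j+\rho\delta_js_j\le(1/\eta+\rho)\delta_je_j$. Under the metered contract it falls short by $(1+\rho)\delta_js_j$. ∎

**Lemma 3.** The final price satisfies $m\int\lambda+U\le(1+\eta)c\,(A-gE)$.

*Proof.* Suppose job $j$ books time $\tau$, raising its price from $\lambda$ to $\lambda'$. Sort $\delta_j,x_1,\dots,x_n$ as $y_1\ge\dots\ge y_{n+1}$. The total displaced density at $\tau$ rises by $y_{n+1}$. By the rearrangement inequality,

$$\sum_{i=1}^{n+1}q^iy_i\le q\delta_j+\sum_{i=1}^nq^{i+1}x_i.$$

Equivalently, $n(\lambda'-\lambda)+q^{n+1}y_{n+1}\le q\delta_j+n(q-1)\lambda$. Multiply by $b$, integrate over $S_j$, and sum over accepted jobs. This gives

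$$m\int\lambda+q^{n+1}E\le(1+\eta)\big(cA-n(q-1)U\big).$$

Now use $q^{n+1}=(1+\eta)gc$ and $n(q-1)\ge1$. ∎

### C. Upper Bounding the Optimal Offline Value

A booking is longer than its job, so it may include expensive times that the offline schedule avoids. The next two lemmas bound this effect.

**Lemma 4.** Let $X$ be a finite union of bounded intervals and let $0<\beta\le1$. There is a set $Y$ with $|Y|\le(2/\beta-1)|X|$ such that every bounded interval $I$ satisfies

$$|Y\cap I|\ge\min\{|I|,\ |X\cap I|/\beta\}.$$

*Proof.* For $\beta=1$ take $Y=X$. Otherwise let $Y$ be the union of all open intervals $J$ with $|X\cap J|>\beta|J|$. It contains the interior of $X$.

Any compact subset of $Y$ has a finite cover by such intervals. In a minimal cover, each point lies in at most two of them. Each satisfies $|J\setminus X|\le(1/\beta-1)|J\cap X|$. Hence $|Y\setminus X|\le2(1/\beta-1)|X|$.

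Now let $I$ be open and not contained in $Y$. Each component $K$ of $Y\cap I$ has an endpoint outside $Y$. Thus $|X\cap K|\le\beta|K|$, since otherwise a slight enlargement of $K$ would put that endpoint in $Y$. Sum over the components. ∎

**Lemma 5.** $\mathrm{OPT}\le U+(2/\beta-1)\,m\int\lambda$.

*Proof.* Let $O$ be the set of jobs completed offline. Since $v_j\le p_j\pi_j+p_j(\delta_j-\pi_j)^+$, we have $\mathrm{OPT}\le U+\sum_{j\in O}p_j\pi_j$.

For $z>0$, let $X_z$ be the set where the final price exceeds $z$, and let $Y_z$ be given by Lemma 4. At the final prices, a cheapest subset of $I_j$ of measure $h_j$ meets $X_z$ in measure

$$a_j(z)=\big(|X_z\cap I_j|-|I_j|+h_j\big)^+.$$

Prices only rise, so $h_j\pi_j\le\int_0^\infty a_j(z)\,dz$.

Suppose $j\in O$ and $a_j(z)>0$. By (1), $a_j(z)\le\min\{h_j,\ |X_z\cap I_j|-\beta\ell_j\}$. The offline work on $j$ during $Y_z$ is at least

$$|Y_z\cap I_j|-\ell_j\ge\min\Big\{p_j,\ \frac{|X_z\cap I_j|-\beta\ell_j}\beta\Big\}\ge\frac{p_j}{h_j}a_j(z).$$

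Therefore $\sum_{j\in O}(p_j/h_j)a_j(z)\le m|Y_z|\le(2/\beta-1)m|X_z|$. Integrate over $z$. ∎

### D. Proving the Deterministic Guarantees

Lemmas 2, 3 and 5 give

$$\mathrm{OPT}\le(2/\beta-1)(1+\eta)\,C_n(G)\,\mathrm{ALG}.\tag{2}$$

It remains to choose the parameters.

- **Theorem 1.** Take $n=m$, $\eta=\varepsilon/2$ and $\beta=1/2$. Then $2\le G\le2.5\Gamma$, so $C_m(G)\le24\Phi_m(\Gamma)$ by Lemma 1. The factor in (2) is at most $90\Phi_m(\Gamma)$.
- **Theorem 2(1).** Put $\theta=(\rho\varepsilon)^{-1/2}$, and take $n=m$, $\eta=\theta\varepsilon$ and $\beta=1-\theta$. Then $G=(1+\eta)(1+\theta)\rho$. By Lemma 1, the factor is $(1+o(1))C_m(1+\rho)$.
- **Theorem 2(2).** Take $n=\lfloor m(1+\varepsilon)\rfloor$. Since $n/m<1+\varepsilon$, we can fix $\eta,\beta>0$ with $(1+\eta)n/m=1+(1-\beta)\varepsilon$. Then (1) holds, and the factor is $O(\rho^{1/n})$.
- **Theorem 2(4).** Take $n=m$, $\eta=0$ and $\beta=1$. The factor is $C_m(1+\rho)$.

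### E. Proving the Randomized Guarantee

Put $\eta=\varepsilon/2$, $h_j=(1+\eta)p_j$ and $H=10\Gamma$. For $k\in\mathbb Z$, *band* $k$ consists of the jobs with density in $[H^k,H^{k+1})$. A job is *wide* if $|I_j|>3p_j$, and *narrow* otherwise. One fair coin chooses the even or the odd bands. Another chooses the wide or the narrow jobs. All other jobs are declined.

Each chosen band runs its own admission rule, described below, and ignores the other bands. The rule gives each accepted job one processor and a booking of measure $h_j$ in its window. Bookings from the same band on the same processor are disjoint. Each processor serves the densest job that has booked it.

On any processor at any time, the displaced densities sum to at most $H^{-1}+H^{-3}+\dots\le2/H$ times the top density. Hence $E\le2(1+\eta)A/H$. Lemma 2 applies with $g\le2\Gamma$ and gives $\mathrm{ALG}\ge A/2$.

The offline value is subadditive over bands and job types. So it suffices to accept, in expectation, an $\Omega(1/\ln\Gamma)$ fraction of the offline value of each band and type. Rescale the densities of the band to $[1,H)$.

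**Lemma 6.** Such a rule exists for wide jobs.

*Proof.* Choose $i$ uniformly from $\{0,\dots,\lceil\log_2H\rceil-1\}$, and consider only densities in $[2^i,2^{i+1})$. Accept and book job $j$ if some processor has unbooked time of measure $h_j$ in $I_j$.

Let $A_i$ be the accepted value, and let $X$ be the final booked set of the least booked processor. Then $m|X|\le1.25A_i/2^i$. Since $h_j<|I_j|/2$, the set $X$ fills more than half of each declined window of this class. By Lemma 4 with $\beta=1/2$, the union of these windows has measure at most $3|X|$. The offline value of the class is therefore at most $A_i+3m|X|2^{i+1}\le8.5A_i$. Average over $i$. ∎

For narrow jobs we use the theorem of Kierstead and Trotter [22]. If intervals arrive in any order and no point lies in more than $\omega$ of them, they can be colored online with $3\omega-2$ colors so that intersecting intervals get different colors.

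**Lemma 7.** Such a rule exists for narrow jobs.

*Proof.* **Grids.** For a time $t$ and $k\in\mathbb Z$, let $z_k(t)$ be the multiple of $2^k$ in $(t+2^k,t+2^{k+1}]$. The *cells of $t$* are the intervals $[z_k(t),z_{k+1}(t))$. The $k$th cell has length at least $2^k$.

If $t\le t'<z_k(t)$, then $z_k(t)-t'\in(2^i,2^{i+1}]$ for some $i\le k$, and so $z_k(t)=z_i(t')$. Thus a grid point remains a grid point until it is reached.

**Selection.** For job $j$, choose $k$ and $k'$ with $\ell_j/8<2^k\le\ell_j/4$ and $|I_j|\le2^{k'}<2|I_j|$. Its *footprint* is $F_j=[z_k(r_j),z_{k'}(r_j))$. It has three properties:

- It begins in $(r_j+\ell_j/8,\ r_j+\ell_j/2]$ and contains $[d_j-h_j,d_j)$.
- Its length is less than $12p_j$.
- It is a union of cells of $r_j$, each longer than $\varepsilon p_j/8$.

Let $N(\tau)$ count the previously selected footprints containing $\tau$, and put $\lambda=(1+1/m)^N-1$. *Select* job $j$ if $\int_{F_j}\lambda<v_j$. A selection raises $m\int\lambda$ by $\int_{F_j}(\lambda+1)\le13v_j$. So $m\int\lambda\le13A'$ at the end, where $A'$ is the selected value.

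**Acceptance.** When $j$ arrives, $\lambda$ is constant on every cell of $r_j$. If $j$ is selected, it follows that $\lambda<8H/\varepsilon$ throughout $F_j$. Hence $N$ never exceeds

$$\omega=1+\lfloor m\log_2(1+8H/\varepsilon)\rfloor=O(m\ln\Gamma).$$

Color the selected footprints online with $3\omega$ colors. In advance, assign a uniformly random set of $m$ colors to the processors, one each. Accept a selected job if its color has a processor, and book $[d_j-h_j,d_j)$ there. The expected accepted value is $mA'/(3\omega)$.

**Offline value.** It remains to show that the offline value is $O(A')$. Each selection at time $t$ adds to $\lambda$ a nonnegative combination of indicators of cells of $t$. Fix such a cell $Q$, and write its right endpoint as $t+u$. Then $|Q|\le u\le4|Q|$.

Let $j$ be completed offline, with $r_j\ge t$ and $F_j\cap Q\ne\emptyset$. Then $r_j+\ell_j/8<t+u$, so $r_j+\ell_j<t+8u$. Hence $j$ receives at least $\min\{p_j,u\}$ offline work during $[t,t+9u]$. Summing over these jobs,

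$$\sum_j|F_j\cap Q|\le12\sum_j\min\{p_j,u\}\le108mu\le432m|Q|.$$

An unselected job has $v_j\le\int_{F_j}\lambda$ at its arrival. Summing the last bound over all increments of $\lambda$ shows that the unselected offline jobs are worth at most $432m\int\lambda\le432\cdot13A'$. The selected ones are worth at most $A'$. ∎

This completes the proof of Theorem 1(1).

### F. Proportional Values without Slack

We now prove achievability in Theorem 2(3). Put $G=4(1+\rho)$. Simulate $M\ge m$ processors, and choose $q>1$ with $\frac1m\sum_{i=1}^Mq^i\ge G$. Put $c=q+m(q-1)$.

Each processor has a growing set of *covered* times. At the current time $t$, the future part of this set is an interval $[t,f_i)$ with $f_i\ge t$. If $N(\tau)$ processors are covered at $\tau$, the price is $\lambda(\tau)=\frac1m\sum_{i=1}^{N(\tau)}q^i$. It is nonincreasing on $[t,\infty)$.

A job of length $p$ with window $I$, arriving at time $t$, is declined if the average price on $I$ is at least 1. Otherwise it receives an interval of length $2p$ on one processor. That interval becomes covered, and the job runs in its first half. There are two cases.

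- If $|I|\ge2p$, the price at the midpoint of $I$ is below 2, so some $f_i$ is at most the midpoint. Take the largest such $f_i$ and assign $[f_i,f_i+2p)$. The job meets its deadline. The price is constant from $f_i$ to the midpoint, so it is below 2 on the assigned interval.
- If $|I|<2p$, take the smallest $f_i$, abandon the unfinished jobs of that processor, and assign $[t,t+2p)$. The average price there is below 1. The price is at least $G$ on $[t,f_i)$, so $f_i-t<2p/G$. The second halves of the abandoned intervals are disjoint subsets of $[t,f_i)$. Lost value and penalty therefore total at most $(1+\rho)2p/G=p/2$.

Hence the simulated profit is at least $A/2$. At a newly covered time, $m\lambda$ rises by $q+m(q-1)\lambda$, so $m\int\lambda\le4cA$ at the end. The declined windows have a subcover of overlap at most two, so their union has measure at most $2\int\lambda$. Thus $\mathrm{OPT}\le(1+8c)A$.

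For the deterministic bound, take $M=m$ and $q$ from Lemma 1. Then $\frac1m\sum_{i=1}^mq^i=(Gc-q)/(c-q)\ge G$, and $c=O(\Phi_m(\rho+2))$.

For the randomized bound, take $q=1+1/m$ and $M=m\lceil\log_2(G+1)\rceil$, so that $c\le3$. Follow $m$ uniformly chosen simulated processors and decline all other jobs. This retains a fraction $m/M$ of the profit in expectation. ∎

## IV. Upper Bounds on the Competitive Ratio

### A. The Cost of the Penalty

**Lemma 8.** Let $\rho>0$, $\varepsilon\ge0$, $n=\lfloor m(1+\varepsilon)\rfloor$ and $\sigma=n+1-m(1+\varepsilon)$. Then $\alpha_{\rm det}\le1/C_n(1+\sigma\rho)$. For $\varepsilon=0$, this also holds under the metered contract, and for values equal to lengths.

*Proof.* All jobs have length 1 and window $[0,1+\varepsilon)$. Any $n$ of them can be completed, and no $n+1$ can. Suppose the scheduler accepts values $x_1\le\dots\le x_k$. The total shortage is at least $k-m(1+\varepsilon)$, and it costs least when placed on the smallest values. With $G=1+\sigma\rho$, the profit is therefore at most

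$$W_k=\sum_{i\le k}x_i-G\sum_{i\le k-n}x_i.$$

For $\varepsilon=0$, this bound also holds under the metered contract. It holds as well if the job of value $x$ instead has length $x$ and window $[0,x)$, since the total work done is then at most the sum of the $m$ largest lengths.

Fix $0<c<C_n(G)$. Define $x_1=1$ and $x_{k+1}=\max\{x_k,cW_k/n\}$, with $x_i=0$ for $i\le0$. We claim that $W_N\le0$ for some $N\ge1$.

Suppose first that $x_k\le Gx_{k-n}$ for some $k\ge2$. Then $W_k\le W_{k-1}$, so $x_{k+1}=x_k\le Gx_{k+1-n}$. By induction the sequence stays constant, and $W_k\to-\infty$.

Otherwise $W_k$ is increasing and $x_k$ is unbounded. For all large $k$ we then have $x_{k+1}=cW_k/n$, and so

$$x_{k+1}-x_k=\frac cn(x_k-Gx_{k-n}).$$

Let $r=\limsup x_{k+1}/x_k\in[1,1+c/n]$. Dividing by $x_k$ gives $n(r-1)\le c(1-Gr^{-n})$. This forces $r^n>G$ and $c\ge C_n(G)$, a contradiction. The claim follows.

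After $k$ acceptances, the adversary offers jobs of value $x_{k+1}$. It stops when $n$ consecutive offers are declined or $N$ jobs have been accepted. In the first case, $\mathrm{OPT}\ge nx_{k+1}\ge cW_k$. In the second, $\mathrm{ALG}\le0$. Let $c$ tend to $C_n(G)$. ∎

The randomized bounds use a variable $J\in\{0,\dots,L\}$ with $\Pr[J\ge i]=2^{-i}$, so that $\mathbb E\,2^J=(L+2)/2$. By averaging over the scheduler's random choices, it suffices to bound deterministic schedulers on a random instance.

**Lemma 9.** If $\rho\ge1$ and $0\le\varepsilon\le1/2$, then $\alpha_{\rm rand}\le4/(L+2)$ for $L=\lfloor\log_2\rho\rfloor$. For $\varepsilon=0$, this also holds for values equal to lengths.

*Proof.* Present batches $i=0,\dots,J$ in order. Batch $i$ has $m$ jobs of value $2^i$, length 1 and window $[0,1+\varepsilon)$. In the proportional case, use length $2^i$ and window $[0,2^i)$. Then $\mathbb E\,\mathrm{OPT}\ge m(L+2)/2$.

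Suppose the scheduler accepts $N$ jobs when all $L+1$ batches appear. Each contributes 1 to the expected accepted value. With probability $2^{-L}$ all batches do appear, and the shortage is then at least $N-2m$. All densities are at least 1. Hence

$$\mathbb E\,\mathrm{ALG}\le N-\rho2^{-L}(N-2m)^+\le2m.\qquad\blacksquare$$

### B. The Cost of Small Slack

The next two lemmas bound the completed value, so they hold for every $\rho\ge0$. Here a job of *size* $x$ has a window of length $x$ and processing time $x/(1+\varepsilon)$. Its laxity is less than $\varepsilon x$.

**Lemma 10.** If $0<\varepsilon\le1/2$, then $\alpha_{\rm rand}\le8/(L+2)$ for $L=\lfloor\log_4(1/(2\varepsilon))\rfloor$.

*Proof.* Let $J_1,\dots,J_N$ be independent copies of $J$. Put $t_1=0$ and $t_{k+1}=t_k+4^{J_k}$. At each of $t_1,\dots,t_N$, release $m$ jobs of size $4^i$ and value $2^i$ for every $i=0,\dots,L$. Filling each gap with the jobs that fit it exactly gives $\mathbb E\,\mathrm{OPT}\ge Nm(L+2)/2$.

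Let $V_k$ be the set of jobs that receive at least $1/2$ unit of online work in $[t_k,t_k+1)$. It has at most $2m$ members and is independent of $J_k$. All laxities are below $1/2$, so a completed job belongs to $V_k$ whenever $t_k$ lies in its window.

Completed jobs with deadline after $t_{N+1}$ belong to $V_N$ and are worth at most $2m2^L$ in total. The window of any other completed job is covered by the gaps that start in it. If its size is $4^i$, its value is therefore at most the sum of $2^i\min\{1,4^{J_k-i}\}$ over those $k$ for which it belongs to $V_k$. For every $i$,

$$\mathbb E\big[2^i\min\{1,4^{J-i}\}\big]\le\sum_{l=0}^i2^i\,2^{-l}4^{l-i}<2.$$

So $\mathbb E\,\mathrm{ALG}\le4mN+2m2^L$. Let $N\to\infty$. ∎

**Lemma 11.** If $\varepsilon>0$ and $\varepsilon^{-1/m}\ge72$, then $\alpha_{\rm det}\le216\,\varepsilon^{1/m}/m$.

*Proof.* Put $B=\varepsilon^{-1/m}/24$ and $q=(B-1)/2$, so that $q\ge B/3\ge1$. Since $12m(m+1)\le24^m$,

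$$12m(m+1)\varepsilon B^m\le1.\tag{3}$$

Let $M$ be the least integer with $2^M\ge qB^{m-1}$. Then $2^M<B^m$.

The *idle time* of a job over a period is the length of the period minus the work the job receives. A job is *viable* as long as its idle time within its window does not exceed its laxity. A job that is eventually completed is always viable.

**Rounds.** A round with start $t$, unit $y$ and rate $\gamma$ releases $m$ jobs of each size $y,2y,4y,\dots,2^My$. A job of size $x$ has value $\gamma x$. By (3), each job that is viable at $t+y$ has received more than $ym/(m+1)$ work. So at most $m$ jobs of the round are viable from then on.

Call one of these sizes $P$ *light* if the round's viable jobs of size at most $P$ have total size at most $P/q$. A light size stays light.

List the viable sizes as $x_1\le x_2\le\cdots$, with partial sums $S_i$. If $x_{i+1}>x_i$ and $x_{i+1}/2$ is not light, then $x_{i+1}<2qS_i$. In this case, and also when $x_{i+1}=x_i$,

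$$S_{i+1}\le BS_i.\tag{4}$$

Some size is light at time $t+y$. Otherwise $x_1=y$, and (4) bounds the total size by $yB^{m-1}\le2^My/q$, which makes the largest size light.

The adversary inspects the times $t+P$ for $P=y,2y,4y,\dots$. It ends the round when $P$ is the largest light size. This must happen, because the largest light size never decreases. The viable jobs larger than $P$ are the round's *survivors*.

Suppose there are $n\ge1$ survivors. No size above $P$ is light, so the smallest survivor has size $2P$ and partial sum at most $3P$. By (4),

$$\text{the survivors have total size at most }3PB^{n-1}.\tag{5}$$

**The instance.** Fix an integer $K$. Choose positive units $y_1,\dots,y_K$ with $2^M\sum_{i>k}y_i\le\varepsilon y_k$. The adversary keeps a stack of groups of survivors. Let $D$ be 1 plus the sum of the rates of all jobs on the stack. The instance is generated by Play(1), where Play($k$) is as follows.

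1. Run a round with unit $y_k$ and rate $qD$. Put its survivors on the stack as group $k$.
2. While group $k$ is nonempty, repeat the following. If $k<K$, call Play($k+1$), and if $k=K$, wait until the group's last deadline. Then remove from group $k$ every job that is not viable or has reached its deadline.

By induction, Play($k$) lasts between $y_k$ and $2^M\sum_{i\ge k}y_i$. The instance is therefore finite.

A survivor of size $x$ at level $k<K$ has idle time at most $2\varepsilon x$ while on the stack. Indeed, it is viable and before its deadline when the last call during its stay begins, and that call lasts at most $\varepsilon y_k$.

**The two profits.** Let $Z=\int D\,dt$ over the whole game, and let $Z_0$ be the part due to the waits at level $K$. In a round of length $P$, the offline scheduler completes the $m$ jobs of size $P$. Hence $\mathrm{OPT}\ge mq(Z-Z_0)$.

The nonsurvivors of that round that are completed online are worth at most $DP$, because $P$ is light. A completed survivor stays on the stack for at least half its window, so all completed survivors are worth at most $2Z$. Hence $\mathrm{ALG}\le3Z$.

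It remains to show that $Z_0/Z\to0$ as $K\to\infty$. This gives $\alpha_{\rm det}\le3/(mq)\le216\,\varepsilon^{1/m}/m$.

**Deep levels are negligible.** Let $R_k$ be the value of all survivors at level $k$. During a wait, $D$ is at most $m+1$ times the rate of a job in group $K$. So $Z_0\le(m+1)R_K$. By (5), $R_k\le2B^mZ$ for every $k$.

Consider a round at level $k>m$ with length $P$, rate $\gamma=qD$ and $n\ge1$ survivors. The stack holds $k-1$ nonempty groups. Let $T$ consist of its top $m+1-n$ jobs. They lie at levels $k-m,\dots,k-1$.

The survivors and $T$ make up $m+1$ jobs, so their idle times during the round sum to at least $P$. By (3), the survivors account for at most $P/2$. The idle times $w_u$ of the jobs $u\in T$ therefore sum to at least $P/2$.

The stack beneath a group does not change while the group is present. So a group that currently has $n'$ jobs multiplies $D$ by $1+qn'\le B^{n'}$. The groups above that of $u\in T$ hold at most $m-n$ jobs. If $\gamma_u$ is the rate of $u$, it follows that $D\le(m+1)B^{m-n}\gamma_u$.

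By (5), the round's survivors are worth at most

$$3\gamma PB^{n-1}\le6qB^{n-1}\sum_{u\in T}Dw_u\le3(m+1)B^m\sum_{u\in T}\gamma_uw_u.$$

Sum over the rounds at level $k$. For each job $u$, the terms $\gamma_uw_u$ total at most $2\varepsilon v_u$. By (3),

$$R_k\le6(m+1)\varepsilon B^m\sum_{i=1}^mR_{k-i}\le\frac12\max_{1\le i\le m}R_{k-i}.$$

Thus $R_K\le2^{-\lfloor(K-1)/m\rfloor}\,2B^mZ$, and $Z_0/Z\to0$. ∎

### C. Proving the Converses

*Proof of Theorem 1(2).* Since $\max\{\rho,1/\varepsilon\}\ge\Gamma/2$, Lemmas 9 and 10 give $\alpha_{\rm rand}=O(1/\ln\Gamma)$.

Put $x=\Gamma^{1/m}$. If $x\le144$, then $\Phi_m(\Gamma)\le144\ln\Gamma$, and the randomized bound suffices. Now let $x>144$. If $\varepsilon^{-1/m}\ge x/2$, apply Lemma 11. Otherwise $\rho^{1/m}\ge x/2$, and there are two cases.

- If $\varepsilon\le1/(2m)$, then Lemma 8 applies with $n=m$ and $\sigma\ge1/2$. We have $C_m(1+\sigma\rho)\ge m(x/4-1)$.
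- Otherwise, put $n=\lceil m(1+\varepsilon)\rceil<m(1+3\varepsilon)$. Apply Lemma 8 with slack $n/m-1\ge\varepsilon$, for which $\sigma=1$. Since $\rho\le2^{m/\varepsilon}$, we have $\rho^{1/n}\ge\rho^{(1-3\varepsilon)/m}\ge x/16$. So $C_n(1+\rho)\ge m(x/16-1)$.

In both cases $\alpha_{\rm det}=O(1/(mx))$. ∎

*Proof of the converses in Theorem 2.* Parts 2 and 4 follow directly from Lemma 8. In part 1, Lemma 8 applies with $n=m$ and $\sigma=1-m\varepsilon\to1$, and Lemma 1 gives $C_m(1+\sigma\rho)=(1-o(1))C_m(1+\rho)$. Part 3 follows from Lemmas 1, 8 and 9 when $\rho\ge1$. For $\rho<1$, both of its expressions are $\Theta(1)$. ∎

## V. Conclusion

With slack, a penalty on unfinished work makes commitment on arrival feasible for arbitrary values. In the range of Theorem 1, the order of the optimal ratio depends on the penalty and the slack only through $\rho+1/\varepsilon$. Randomization, or about $\ln(\rho+1/\varepsilon)$ processors, makes that dependence logarithmic.

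Two questions remain open. For the original contract of [1], with proportional values and no slack, we have the optimal order for every $m$ but not the exact constant. Lemma 8 bounds the deterministic ratio by $1/C_m(2)$, and we do not know whether this is attained for $m\ge2$. We also do not know whether the deterministic guarantee of Theorem 1 can be achieved without migration.
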